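# A NOTE ON THE EXACT LOGARITHMIC RATE OF THE ORIGINAL WEGMAN–DAVIES ESTIMATOR OF A PIECEWISE SMOOTH DENSITY

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X_1,X_2,\dots$ be independent observations from a piecewise smooth density $f$, let $K$ be a bounded symmetric probability density with finite variance, and put

$$f_n^*(x)=(n^2h_n)^{-1/2}\sum_{j=1}^n h_j^{-1/2}K\Big(\frac{x-X_j}{h_j}\Big).\tag{1}$$

We show that no choice of bandwidths, even one using $f$ and the whole sample, gives $MISE[f_n^*]=o((\log n)^{-2})$. For deterministic bandwidths, the least value of $\limsup(\log n)^2MISE[f_n^*]$ is $\|f\|^2$ if $f$ has a jump, $\|f\|^2/9$ if only $f'$ has a jump, and $(\|f\|^2-\|f'\|^4/\|f''\|^2)/16$ if neither has. We also find the exact constant for data-dependent bandwidths. With deterministic, not necessarily monotone bandwidths, the usual rates $n^{-1/2}$, $n^{-3/4}$, $n^{-4/5}$ can be reached on sets of sample sizes of density $3/4$, $7/8$, $9/10$ respectively, and on no sets of larger density.

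## Introduction

The estimator (1) is due to Wegman and Davies [1]. El-Fahham [2] applied to it the expansions of van Eeden [3] for densities with discontinuities, and gave the rates $n^{-1/2}$, $n^{-3/4}$ and $n^{-4/5}$. The summary of [2] states these rates for

$$MISE[f_n^*]=E\|f_n^*-f\|^2,\qquad \|g\|^2=\int g^2 .$$

Its theorems, however, concern a recentred error, from which a term $(1-B)^2\|f\|^2$ has been removed. Here $B=\lim\int f_n^*$, which equals $(1-r/2)^{-1}$ when $h_n=n^{-r}$, $0<r<1$. We determine how small the full MISE can be made by any choice of bandwidths.

The asymptotic bias of (1) under power bandwidths is well known; see [1] and Masry [4]. It can be removed by dividing (1) by its integral. That renormalised estimator, which often goes by the same name, belongs to the classes studied by Hall and Patil [5] and by Mokkadem, Pelletier and Slaoui [6]. It has a power rate, and our lower bounds do not concern it. For (1) itself we know of no earlier lower bound covering all bandwidth sequences.

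The obstruction is that $\int f_n^*=n^{-1}\sum_j(h_j/h_n)^{1/2}$. Keeping this integral near one prevents the bandwidths from decreasing quickly, while the smoothing bias requires them to decrease. The first observation is essentially the converse half of Karamata's theorem [7, §1.6], whose logarithmic increment argument we use. Most of the work lies in making it exact when the bandwidths depend on the data. Our Fourier treatment of the bias follows Watson and Leadbetter [8] and Cline [9].

We assume the following throughout.

**(A)** $K$ is a bounded symmetric probability density, and $\mu_2=\int y^2K(y)\,dy<\infty$.

**(B)** Outside a finite set $D$, the density $f$ has a locally absolutely continuous derivative, and $f''$ is square integrable.

Under (B), $f$ and $f'$ are bounded and square integrable and have one-sided limits. Put

$$s=\begin{cases}1&\text{if $f$ has a jump,}\\ 3&\text{if $f$ is continuous and $f'$ has a jump,}\\ 4&\text{if $f$ and $f'$ are continuous.}\end{cases}$$

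A *bandwidth rule* is any sequence of positive random variables $h_n$ on the probability space of the sample. It may depend on $f$, and it need not be monotone or tend to zero. It is *predictable* if $h_n$ is a function of $X_1,\dots,X_{n-1}$. This includes all deterministic sequences. We write $X$ for a variable with density $f$, and

$$\theta=\|f\|^2,\qquad L_n=\|f_n^*-f\|^2 .$$

## Main results

In the following minima, $\lambda$ ranges over $[0,\infty)$ if $s=4$, and $\lambda=0$ otherwise:

$$\gamma_1=\min_\lambda\|f+\lambda f''\|^2,\qquad 
\gamma_2=\min_{\lambda,\ w:\,Ew(X)=1}\big\{\|wf+\lambda f''\|^2+\theta\operatorname{Var}w(X)\big\}.\tag{2}$$

We shall see that $0<\gamma_2\le\gamma_1$. Clearly $\gamma_1=\theta$ for $s=1,3$, and $\gamma_1=\theta-\|f'\|^4/\|f''\|^2$ for $s=4$.

**Theorem 1.** *Under (A) and (B), every predictable rule satisfies*

$$\limsup_{n\to\infty}(\log n)^2MISE[f_n^*]\ge\gamma_1/s^2 .$$

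*The limit exists and equals $\gamma_1/s^2$ for deterministic bandwidths given, for large $n$, by*

$$h_n=(\log n\,\log\log n)^{-2/s}\quad(s=1,3),\qquad h_n=\frac{\|f'\|}{\|f''\|}(2\mu_2\log n)^{-1/2}\quad(s=4).$$

**Theorem 2.** *Under (A) and (B), the infimum of $\limsup(\log n)^2MISE[f_n^*]$ over all bandwidth rules is $\gamma_2/s^2$. It is approached by rules, chosen according to $f$, in which $h_n$ is a function of $n$ and $X_n$. For $s=1,3$,*

$$\gamma_2=\Big(\int\frac{f}{f+\theta}\Big)^{-1}-\theta .\tag{3}$$

Neither constant depends on the kernel. For the standard normal density, the constant in Theorem 1 is $1/(48\sqrt\pi)$. For the standard exponential density, the two constants are $1/2$ and $1/\log3-1/2=0.410\ldots$. In general, for $s=1,3$, Jensen's inequality shows that $\gamma_2<\gamma_1$ unless $f$ is uniform on a set. Thus the past observations are of no help in choosing $h_n$, but the current one can be.

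Both lower bounds come from a statement about individual samples.

**Theorem 3.** *Assume (A) and (B). With probability one, simultaneously for all positive sequences $(h_n)$,*

$$\liminf_{N\to\infty}\frac1{\log\log N}\sum_{n\le N}\frac{\log n}{n}L_n\ge\frac{\gamma_2}{s^2}.$$

*For each predictable rule, the same holds almost surely with $\gamma_1$ in place of $\gamma_2$.*

Power rates can be recovered by giving up some sample sizes, or by multiplying the kernel by a constant. The last theorem gives the exact limits of both remedies.

**Theorem 4.** *Assume (A) and (B), and consider deterministic bandwidths.*

*(a) Let $0<\rho\le s/(s+1)$. If $MISE[f_n^*]=O(n^{-\rho})$ along a set $\mathcal N$ of integers, then*

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in\mathcal N,\ n\le N}\frac1n\le1-\frac{\rho}{2s}.$$

*For suitable nonmonotone bandwidths, this rate holds on a set of natural density $1-\rho/(2s)$.*

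*(b) Let $\kappa,\rho>0$. There are bandwidths with $MISE[\kappa f_n^*]=O(n^{-\rho})$ along all integers if and only if*

$$\rho\le\min\{2s(1-\kappa),\ 2\kappa-1\}.$$

*In particular, the rates $n^{-1/2}$, $n^{-3/4}$, $n^{-4/5}$ for $s=1,3,4$ require $\kappa=3/4$, $7/8$, $9/10$ respectively.*

**Proof.** After two lemmas we prove Theorem 3, then Theorems 1 and 2, and finally Theorem 4.

Let $\varphi$ be the characteristic function of $X$, and let hats denote Fourier transforms. Put $K_h=h^{-1}K(\cdot/h)$, with the same convention for other kernels, and

$$a_n=h_n^{1/2},\qquad k_n=\min(1,h_n),\qquad S_n=\sum_{j\le n}a_jK_{h_j}(\cdot-X_j)=na_nf_n^*,$$

$$A_n=\frac{\langle S_n,f\rangle}{n\theta},\qquad B_n=\frac{A_n}{a_n}=\frac{\langle f_n^*,f\rangle}{\theta}.$$

Every summand of $S_n$ is nonnegative and has norm $\|K\|$. Hence

$$0\le nA_n-(n-1)A_{n-1}=\frac{a_n}{\theta}(K_{h_n}*f)(X_n)\le C\min(1,a_n).\tag{4}$$

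In particular, $A_n\le C$ and $|A_n-A_{n-1}|\le C/n$. Also $\theta(B_n-1)^2\le L_n$. Call $n$ *good* if $L_n\le\theta/4$, and *bad* otherwise. At good indices, $1/2\le B_n\le3/2$.

**Lemma 1.**

*(i) $\|K_h*f-f\|^2\le Ch^s$. If $s=4$, then $K_h*f-f=\frac12\mu_2h^2f''+o(h^2)$ in $L^2$.*

*(ii) For $h$ in any interval $(0,h_0]$, $\ h^4\int_{|\xi|\le1/h}\xi^4|\varphi|^2\,d\xi\ge ch^s$.*

*(iii) If $W\ge0$ is integrable and $\|W\|^2\le C_0/h$, then $\|W*f-f\|^2\ge c\min(1,h)^s$, where $c>0$ depends only on $f$ and $C_0$.*

*Proof.* Let $s=1$ or $3$. Integration by parts gives

$$|\xi|^{(s+1)/2}|\varphi(\xi)|=|\Pi(\xi)+R(\xi)|,$$

where $\Pi$ is a nonzero finite sum of imaginary exponentials and $R\in L^2$. Together with $|1-\hat K(t)|\le C\min(1,t^2)$, this gives (i). The function $\Pi$ is bounded and has positive mean square. So for all large $x$, we have $|\varphi|^2\ge cx^{-s-1}$ on a subset of $[x/2,x]$ of measure at least $cx$. This gives (ii). It also gives (iii): the set where $|\hat W|>1/2$ has measure at most $8\pi C_0/h$, and we take $x$ to be a large multiple of $1/\min(1,h)$.

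For $s=4$, (i) follows by dominated convergence and (ii) is immediate. For (iii), choose $\xi_0$ with $|\varphi|\ge1/2$ on $[-\xi_0,\xi_0]$, and put

$$\psi(x)=\Big(\frac{\sin(\xi_0x/4)}{\xi_0x/4}\Big)^4,\qquad\varepsilon=\|W*f-f\|.$$

The transforms of $\psi$ and $x^2\psi$ are supported in $[-\xi_0,\xi_0]$. Parseval's formula therefore gives $|\int W\psi-1|\le C\varepsilon$ and $\int Wx^2\psi\le C\varepsilon$. By Cauchy–Schwarz, $\int_{|x|\le ch}W\le1/4$ for a small $c$. If $\varepsilon$ is small, it follows that $\int_{|x|>ch}W\psi\ge1/2$, and so $c^2h^2/2\le C\varepsilon$. ∎

With data-dependent bandwidths, the mean of $f_n^*$ is no longer a convolution. The next lemma then replaces (iii).

**Lemma 2.** *There is $C=C(f,K)$ such that, with probability one, for all large powers of two $M$ and all positive sequences $(h_n)$,*

$$\frac1M\sum_{M<n\le2M}k_n^s\le C\delta^2,\qquad\text{where}\quad\delta^2=M^{-1/4}+\frac1M\sum_{M<n\le2M}L_n .$$

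*Proof.* Let $F_n$ and $F$ be the empirical and true distribution functions, and put $D_n(\xi)=\sum_{j\le n}(e^{i\xi X_j}-\varphi(\xi))$. Almost surely, for all large powers of two $M$,

$$\sup|F_{2M}-F|\le M^{-1/3},\qquad\int_{|\xi|\le M^{1/4}}\max_{n\le2M}|D_n(\xi)|^2\,d\xi\le M^{3/2}.\tag{5}$$

Indeed, by Doob's inequality the integral has mean $O(M^{5/4})$. Both bounds now follow from the Borel–Cantelli lemma, using the Dvoretzky–Kiefer–Wolfowitz and Markov inequalities. The rest of the proof is deterministic.

We may assume that $\delta$ is smaller than a fixed constant. The block $(M,2M]$ contains at most $CM\delta^2$ bad indices. The increment in (4) is at most $CA_n$ at good indices and at most $C$ at bad ones. With $A=A_M$, the discrete Gronwall inequality gives

$$A/2\le A_n\le C(A+\delta^2)\qquad(M\le n\le2M).$$

Since $a_n\le2A_n$ at good indices, it suffices to prove $A^{2s}\le C\delta^2$. This is clear if $A\le\delta$.

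Suppose that $A>\delta$, and put $h=A^2$, so that $M^{-1/4}\le h\le C$. On the block we have $A_n\asymp A$. Since $nA_n$ is nondecreasing, we also have $\sum|A_n-A_{n-1}|\le CA$ there. Choose $p$ in the first third of the block and $q$ in the last third with $L_p,L_q\le4\delta^2$. Both are good, so with $t=qa_q-pa_p$,

$$\|S_q-S_p-tf\|\le CMA\delta .\tag{6}$$

We next replace each $a_n$ by $A_n$. Put

$$\tilde S=\sum_{p<n\le q}A_nK_{A_n^2}(\cdot-X_n),\qquad |u|_h^2=\frac1{2\pi}\int_{|\xi|\le1/h}|\hat u|^2 .$$

Then $|u|_h\le\|u\|$ and $|u|_h\le e^{1/2}\|P_h*u\|$, where $P$ is the standard normal density. The bad indices contribute at most $CM\delta^2\le CMA\delta$ to $|S_q-S_p-\tilde S|_h$.

At good indices, $|a_n-A_n|\le CA\sqrt{L_n}$. Choose a constant $\Gamma$ such that $4A_n^2\le\Gamma h$ on the block. Differentiating $a\int K(y)P_h(x-a^2y)\,dy$, we obtain, for $a^2\le\Gamma h$,

$$\big|\partial_a\{a(P_h*K_{a^2})(x)\}\big|\le CH_h(x),\qquad H(x)=\int(1+|y|)K(y)e^{-(|x|-\Gamma|y|)_+}\,dy .$$

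The function $H$ is bounded and nonincreasing in $|x|$, and it is integrable because $\mu_2<\infty$. By (5),

$$\sum_{n\le2M}H_h(x-X_n)\le2M\big(\|f\|_\infty\|H\|_1+2H(0)h^{-1}M^{-1/3}\big)\le CM .$$

Cauchy–Schwarz then gives

$$\Big\|\sum_{p<n\le q}\sqrt{L_n}\,H_h(\cdot-X_n)\Big\|^2\le CM\sum_{p<n\le q}L_n\le CM^2\delta^2 .$$

Consequently

$$|S_q-S_p-\tilde S|_h\le CMA\delta.\tag{7}$$

Let $m(\xi)=\sum_{p<n\le q}A_n\hat K(A_n^2\xi)$. For $|\xi|\le1/h$, the sequence $A_n\hat K(A_n^2\xi)$ has supremum and total variation at most $CA$. Summation by parts and (5) give

$$\int_{|\xi|\le1/h}|\hat{\tilde S}-m\varphi|^2\le CA^2M^{3/2}\le C(MA\delta)^2.\tag{8}$$

Put $z(\xi)=(m(0)-m(\xi))/(MA)$. Since $1-\hat K(t)\asymp t^2$ on bounded sets, $z(\xi)\asymp h^2\xi^2$ for $|\xi|\le1/h$. By (6)–(8), there is a real number $z_0$ with

$$\int_{|\xi|\le1/h}|z-z_0|^2|\varphi|^2\le C\delta^2 .$$

As $h\le C$, there is a constant $\xi_0\le1/h$ with $|\varphi|\ge1/2$ on $[0,\xi_0]$. For a small constant $c_1$, the values of $z$ on $[0,c_1\xi_0]$ and on $[\xi_0/2,\xi_0]$ differ by at least $ch^2$. Each of these intervals contains a point where $|z-z_0|\le C\delta$. Hence $h^2\le C\delta$, and then $|z_0|\le C\delta$. It follows that

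$$h^4\int_{|\xi|\le1/h}\xi^4|\varphi|^2\le C\delta^2 .$$

Lemma 1(ii) now gives $A^{2s}=h^s\le C\delta^2$. ∎

**Proof of Theorem 3.** Let $\mathcal G$ be the set of $C^\infty$ functions $g$ with $\langle g,f\rangle=1$ and with compact support in the open set $\Omega=\{x\notin D:f(x)>0\}$. Each such function satisfies $|g|\le C_gf$. Put

$$Q_1(g)=\|g\|^2,\qquad Q_2(g)=\|g\|^2+\theta^{-1}\operatorname{Var}g(X).$$

**Lemma 3.** *The minima (2) are attained, $0<\gamma_2\le\gamma_1$, and (3) holds for $s=1,3$. Let $i\in\{1,2\}$ and $Q>1/\gamma_i$. There is a nonnegative $g^+\in\mathcal G$ with $Q_i(g^+)<Q$. If $s=4$, there is also $g^*\in\mathcal G$ with $Q_i(g^*)<Q$ and $\langle g^*,f''\rangle\ge0$.*

*Proof.* The functional defining $\gamma_2$ is continuous, convex and coercive in $w\in L^2(f\,dx)$ and $\lambda$, so it has a minimiser. Taking $w=1$ shows that $\gamma_2\le\gamma_1$. If $\gamma_2=0$, then $f+\lambda f''=0$. This would give $(1-\lambda\xi^2)\varphi(\xi)=0$ near the origin, which is impossible.

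Let $u=wf+\lambda f''$ at the minimiser. The first order conditions say that $u+\theta(w-1)$ equals a constant $c$ almost everywhere on $\Omega$, and that $\lambda\langle u,f''\rangle=0$. If $s=4$, they also give $\langle u,f''\rangle\ge0$. Taking expectations, we get $c=\langle u,f\rangle$ and

$$\gamma_2=E\big[w(X)\{u(X)+\theta(w(X)-1)\}\big]=c .$$

Moreover $\operatorname{Var}u(X)=\theta^2\operatorname{Var}w(X)$, so $Q_2(u)=\gamma_2$. Thus $g=u/\gamma_2$ satisfies $\langle g,f\rangle=1$ and $Q_2(g)=1/\gamma_2$. For $i=1$, the minimiser $u=f+\lambda f''$ gives the corresponding conclusions in the same way.

If $\lambda$ is fixed at zero, the minimum $\gamma$ is at least $\gamma_i$, and $u\ge0$. Indeed $u=f$ for $i=1$, while $w=(\gamma+\theta)/(f+\theta)$ for $i=2$. The condition $Ew(X)=1$ then gives (3).

All these functions $u$ vanish almost everywhere outside $\Omega$, because $f''$ does. It remains to approximate them in $L^2$ by members of $C_c^\infty(\Omega)$. The nonnegative one is approximated by nonnegative functions and renormalised. For the other, we preserve the values of $\langle\cdot,f\rangle$ and $\langle\cdot,f''\rangle$, which is possible in any dense linear subspace. ∎

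Take $i=2$ for arbitrary bandwidths and $i=1$ for a predictable rule. Fix a rational $Q>1/\gamma_i$ and the functions of Lemma 3.

If $v$ is bounded and $Ev(X)=0$, then $\sum v(X_n)n^{-2/3}$ converges almost surely. Summation by parts gives $\sum_{j>n}v(X_j)/j=O(n^{-1/3})$. A second summation by parts shows that, on the same event,

$$\sum_n\frac{c_nv(X_n)}n\ \text{ converges for every sequence with }\ \sum_{j\le n}|c_j-c_{j-1}|=O(\log n).\tag{9}$$

We use (9) only for finitely many functions $v$, determined by $g^+$ and $g^*$. Fix a sample for which these instances of (9) and Lemma 2 hold, and fix the bandwidths. Constants may now depend on both. One further null set will be discarded in the predictable case.

Put $V(N)=\sum_{n\le N}L_n(\log n)/n$ and $\Lambda=\log\log N$. We may assume that $\liminf V(N)/\Lambda$ is finite. Since $V$ is nondecreasing, this lower limit is attained along a sequence of powers of two, and we let $N\to\infty$ along that sequence. By Lemma 2,

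$$\sum_{n\le N}(L_n+k_n^s)\frac{\log n}n=O(\Lambda),\qquad\text{and hence}\qquad\sum_{n\le N}\frac{L_n+k_n^s}{n}=o(\Lambda).\tag{10}$$

In particular $\liminf L_n=0$. So the nondecreasing sequences $\langle S_n,f\rangle$ and $\langle S_n,g^+\rangle$ are positive from some $n_0\ge3$ on.

For $g=g^+$ or $g^*$, write

$$e_n=\langle f_n^*-f,g\rangle,\qquad Y_n(g)=\langle S_n,g\rangle/n=a_n(1+e_n),$$

$$g_n=(K_{h_n}*g)(X_n),\qquad d_n=g_n-g(X_n).$$

Then $|e_n|\le C\sqrt{L_n}$ and $|d_n|\le Ck_n^2$. Finally, put

$$\ell(p,q)=\log\log q-\log\log p,\qquad\Phi(p,q)=\{Q\,\ell(p,q)\,(V(q)-V(p))\}^{1/2}.$$

**Lemma 4.** *Uniformly over $n_0\le p\le q\le N$ such that $Y_n(g)>0$ on $[p,q]$,*

$$\log\frac{Y_p(g)}{Y_q(g)}\le\Phi(p,q)-\sum_{p<n\le q}\frac1n\Big(d_n+\frac{g_ne_n^2}{1+e_n}\Big)+o(\Lambda).$$

*Proof.* From $\log x\ge1-1/x$ we get

$$\log\frac{nY_n(g)}{(n-1)Y_{n-1}(g)}\ge\frac{g_n}{n(1+e_n)} .$$

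With $\zeta_n=g(X_n)-1$,

$$\frac{g_n}{1+e_n}=1+\zeta_n-d_ne_n-g(X_n)e_n+d_n+\frac{g_ne_n^2}{1+e_n}.$$

The series $\sum\zeta_n/n$ converges, and $|d_ne_n|\le C(k_n^s+L_n)$. By (10), it remains to show that

$$\sum_{p<n\le q}g(X_n)e_n/n\le\Phi(p,q)+o(\Lambda).\tag{11}$$

Let $r_n=Y_n(g)/A_n-1$. Then $e_n=B_n-1+B_nr_n$, so

$$g(X_n)e_n=\{e_n+\zeta_n(B_n-1)\}+\zeta_nr_n+\zeta_n(B_n-1)r_n .\tag{12}$$

Since $|g|\le Cf$ and $K\ge0$, the sequence $r_n$ is bounded. For the same reason, with $U_n=nA_n$,

$$|r_n-r_{n-1}|\le C\,\frac{U_n-U_{n-1}}{U_n}\le C\log\frac{U_n}{U_{n-1}}.$$

As $U_n\le Cn$, (9) shows that $\sum\zeta_nr_n/n$ converges. At good indices $|r_n|\le C\sqrt{L_n}$, and at bad indices $|B_n-1|\le CL_n$. So the last term of (12) is $O(L_n)$ and contributes $o(\Lambda)$.

The term in braces equals $\langle f_n^*-f,\ g+\zeta_nf/\theta\rangle$. It is at most $\sigma_n\sqrt{L_n}$, where $\sigma_n=\|g+\zeta_nf/\theta\|$ and $E\sigma_n^2=Q_2(g)$. By (9),

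$$\sum_{p<n\le q}\frac{\sigma_n^2}{n\log n}=Q_2(g)\,\ell(p,q)+O(1).$$

Cauchy–Schwarz proves (11) for $i=2$.

For a predictable rule, the variable $\tilde B_n=\min\{2,U_{n-1}/(na_n)\}$ is bounded and predictable. Hence the $L^2$-bounded martingale $\sum\zeta_n(\tilde B_n-1)/n$ converges almost surely. By (4), $|B_n-\tilde B_n|\le C(L_n+1/n)$. Thus the terms $\zeta_n(B_n-1)$ contribute $o(\Lambda)$. Now $e_n\le\|g\|\sqrt{L_n}$ and Cauchy–Schwarz prove (11) for $i=1$. ∎

Write $Y_n=Y_n(g^+)$. For this test function $g_n\ge0$ and $1+e_n>0$, so Lemma 4 gives

$$\log\frac{Y_p}{Y_q}\le\Phi(p,q)+C\sum_{p<n\le q}\frac{k_n^2}n+o(\Lambda).\tag{13}$$

By (10), some $N'\in(\sqrt N,N]$ satisfies $L_{N'}+k_{N'}^s\le C\Lambda/\log^2N$. Since $Y_{N'}=h_{N'}^{1/2}(1+e_{N'})$,

$$\log\frac{Y_{n_0}}{Y_{N'}}\ge\frac\Lambda s-o(\Lambda).\tag{14}$$

We shall prove that

$$\log\frac{Y_{n_0}}{Y_{N'}}\le\{Q\Lambda V(N)\}^{1/2}+o(\Lambda).\tag{15}$$

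Together, (14) and (15) give $\liminf V(N)/\Lambda\ge1/(s^2Q)$. Letting $Q$ decrease to $1/\gamma_i$ through the rationals then proves the theorem.

*The cases $s=1,3$.* For every $\varepsilon>0$,

$$k_n^2\le\varepsilon k_n^s\log n+(\varepsilon\log n)^{-2}.$$

By (10), $\sum_{n\le N}k_n^2/n=o(\Lambda)$. So (13) gives (15).

*The case $s=4$.* Here the smoothing bias affects the constant. By (10) and Cauchy–Schwarz, $\sum_{p<n\le q}k_n^2/n\le C\{\Lambda\ell(p,q)\}^{1/2}$. Thus (13) gives the rough bound

$$\log(Y_p/Y_q)\le C_1\{\Lambda\ell(p,q)\}^{1/2}+o(\Lambda).\tag{16}$$

Fix $\eta\in(0,1)$, and then an integer $m$ with $\eta/6-1/(3m)>2C_1/\sqrt m$. Choose $p_0<\dots<p_m=N'$ with $\log\log p_0=\eta\Lambda+O(1)$ and $\ell(p_{j-1},p_j)\le\Lambda/m$. We claim that each interval $[p,q]=[p_{j-1},p_j]$ satisfies

$$\log(Y_p/Y_q)\le\Phi(p,q)+o(\Lambda).\tag{17}$$

There are three possibilities.

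a) *$Y_n\le(\log n)^{-1/3}$ throughout $[p,q]$.* For $g=g^+$, if $|e_n|\le1/2$ then $k_n^2\le16(\log n)^{-4/3}$. Otherwise $k_n^2\le1\le CL_n$. So (10) and (13) give (17).

b) *$Y_n\ge(\log n)^{-1/2}$ throughout $[p,q]$.* Let $n\in[p,q]$. The average of $L_j$ over $n-n(\log n)^{-3/4}<j\le n$ is at most $C\Lambda(\log n)^{-1/4}=o(1)$. Choose such a $j$ with $L_j=o(1)$. Since $\|S_n-S_j\|\le(n-j)\|K\|=o(nY_n)$,

$$\|S_n-ja_jf\|=o(ja_j)+o(nY_n).$$

Pairing with $g^+$ gives $ja_j\sim nY_n$. Pairing with $g^*$ then gives $Y_n(g^*)\sim Y_n$, uniformly on $[p,q]$. We may therefore apply Lemma 4 with $g=g^*$, and it remains to bound its two correction terms.

First,

$$\Big|\frac{g_n}{1+e_n}\Big|=\frac{|a_ng_n|}{Y_n(g)}\le\frac{\|K\|\,\|g\|}{Y_n(g)}\le C\sqrt{\log n}.$$

So the terms containing $e_n^2$ contribute $O(V(N)/\sqrt{\log p})=o(1)$.

Second, Taylor's formula gives, for every $\varepsilon>0$,

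$$|d_n-\tfrac12\mu_2k_n^2g''(X_n)|\le\varepsilon k_n^2+C_\varepsilon k_n^4 .$$

Put $c_n=\min(1,A_n)^4$. At good indices $|k_n^2-c_n|\le Ck_n^2\sqrt{L_n}\le C(k_n^4+L_n)$, and at bad indices $|k_n^2-c_n|\le1\le CL_n$. Using (10) and $\sum_{n\le N}k_n^2/n=O(\Lambda)$, we get

$$\sum_{p<n\le q}\frac{d_n}n=\frac{\mu_2}2\sum_{p<n\le q}\frac{c_ng''(X_n)}n+o(\Lambda).$$

We have $|c_n-c_{n-1}|\le C/n$ and $Eg''(X)=\langle g^*,f''\rangle\ge0$. By (9), the right side is at least $-o(\Lambda)$. This proves (17).

c) *Neither a) nor b) holds.* Then there are $u,v\in[p,q]$ with $Y_u>(\log u)^{-1/3}$ and $Y_v<(\log v)^{-1/2}$. Hence

$$\log(Y_u/Y_v)\ge\big(\eta/6-1/(3m)\big)\Lambda-O(1).$$

By (16) and the choice of $m$, we must have $v<u$ when $N$ is large. Applying (16) on $[p,v]$ and on $[u,q]$ gives

$$\log(Y_p/Y_q)\le2C_1\Lambda/\sqrt m-\log(Y_u/Y_v)+o(\Lambda)\le0 .$$

So (17) holds in this case too.

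Now sum (17) over the $m$ intervals using Cauchy–Schwarz, and apply (16) on $[n_0,p_0]$. We obtain (15) with an additional term $C_1\sqrt\eta\,\Lambda$. Since $\eta$ is arbitrary, Theorem 3 is proved. ∎

**Proof of Theorems 1 and 2.** Suppose that $(\log n)^2EL_n\le C$ for all $n\ge n_1$. Omitting the terms $n<n_1$ does not change the lower limit in Theorem 3. Fatou's lemma therefore gives $C\ge\gamma_i/s^2$, which proves both lower bounds.

For the upper bounds, take $\lambda$ as allowed in (2), and a step function $v=\sum_r v_r1_{I_r}$ with finitely many disjoint bounded intervals $I_r$. For large $n$ put

$$\varepsilon_n=\frac1{s\log n},\qquad b_n=\begin{cases}\{\lambda/(2\mu_2\log n)\}^{1/2},&\lambda>0,\\(\log n\log\log n)^{-2/s},&\lambda=0,\end{cases}\qquad h_n=b_n\{1+\varepsilon_nv(X_n)\}^2 .$$

The earlier bandwidths are arbitrary positive constants. By Lemma 1(i), $K_{b_n}*f=f+\varepsilon_n\lambda f''+o(\varepsilon_n)$ in $L^2$.

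Each $f1_{I_r}$ has bounded variation, so its transform is $O(1/|\xi|)$. Also $\hat K'\in L^2$, because $\int y^2K^2<\infty$. Minkowski's inequality gives, for $\tau>0$,

$$\|(K_{\tau^2b}-K_b)*(f1_{I_r})\|\le C\Big|\int_b^{\tau^2b}\|\hat K'(t\,\cdot)\|\,dt\Big|\le C|\tau-1|\sqrt b .$$

Taking $\tau=1+\varepsilon_nv_r$, we find

$$E\big[a_nK_{h_n}(\cdot-X_n)\big]=\sqrt{b_n}\,\{f+\varepsilon_n(vf+\lambda f'')+o(\varepsilon_n)\}.$$

Uniformly for $n/\log^4n\le j\le n$, we have $\varepsilon_j\sim\varepsilon_n$ and

$$\sqrt{b_j/b_n}=1+(1+o(1))\,\varepsilon_n\log(n/j).$$

The smaller indices contribute $o(\varepsilon_n)$ to $S_n/(n\sqrt{b_n})$, and $n^{-1}\sum_j\log(n/j)\to1$. The summands of $S_n$ are independent, so the integrated variance of $S_n/(n\sqrt{b_n})$ is at most $\|K\|^2/(nb_n)=o(\varepsilon_n^2)$. Therefore, in mean square,

$$\frac{S_n}{n\sqrt{b_n}}=f+\varepsilon_n\{(1+v)f+\lambda f''\}+o(\varepsilon_n).$$

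Dividing by $1+\varepsilon_nv(X_n)$ gives $f_n^*$. With $w=1+v-Ev(X)$, it follows that

$$\varepsilon_n^{-2}MISE[f_n^*]\to E\|(1+v)f+\lambda f''-v(X)f\|^2=\|wf+\lambda f''\|^2+\theta\operatorname{Var}w(X).$$

Taking $v=0$, with $\lambda=\|f'\|^2/\|f''\|^2$ when $s=4$, proves Theorem 1. Since the step functions are dense in $L^2(f\,dx)$, Theorem 2 follows as well. ∎

**Proof of Theorem 4.** Suppose that $MISE[\kappa f_n^*]=O(n^{-\rho})$ along an infinite set $\mathcal N$. We have $E[\kappa f_n^*]=W_n*f$, where

$$W_n=\frac\kappa{na_n}\sum_{j\le n}a_jK_{h_j},\qquad\|W_n\|^2\le\frac{\kappa^2\|K\|^2}{h_n}.$$

By Lemma 1(iii), $h_n=O(n^{-\rho/s})$ along $\mathcal N$. The sequence $T_n=E\langle S_n,f\rangle/\theta$ is nondecreasing. Along $\mathcal N$ it satisfies $\kappa T_n\sim na_n$ and $T_n-T_{n-1}\sim a_n$. Thus

$$\log\frac{T_n}{T_{n-1}}=\frac{\kappa+o(1)}n,\qquad\log T_n\le\Big(1-\frac\rho{2s}\Big)\log n+O(1)\qquad(n\in\mathcal N).\tag{18}$$

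For $\kappa=1$, summing up to the last element of $\mathcal N\cap[1,N]$ proves the inequality in (a).

If $\mathcal N$ contains all positive integers, (18) gives $a_n=n^{\kappa-1+o(1)}$ and $\rho\le2s(1-\kappa)$. The integrated variance of $\kappa f_n^*$ is then

$$\frac{\kappa^2}{n^2h_n}\sum_{j\le n}\big(\|K\|^2-h_j\|K_{h_j}*f\|^2\big)\sim\frac{\kappa^2\|K\|^2}{nh_n}=n^{1-2\kappa+o(1)} .$$

So $\rho\le2\kappa-1$, and the condition in (b) is necessary.

Conversely, assume that condition and take $a_n=n^{\kappa-1}$. Then $\int W_n=1+O(n^{-\kappa})$ and $\kappa>\rho/2$. By Lemma 1(i), the norm of the bias is at most

$$Cn^{-\kappa}\Big(1+\sum_{j\le n}j^{\kappa-1-\rho/2}\Big)=O(n^{-\rho/2}).$$

The integrated variance is $O(n^{1-2\kappa})=O(n^{-\rho})$. This proves (b).

It remains to construct the example in (a). Put $d=1-\rho/(2s)$ and

$$\mathcal N=\{n\ge1:\lceil dn\rceil>\lceil d(n-1)\rceil\}.$$

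This set contains $1$ and has $\lceil dN\rceil$ elements up to $N$. Let $a_1=1$ and, for $n\ge2$,

$$a_n=\frac1{n-1}\sum_{j<n}a_j\quad(n\in\mathcal N),\qquad a_n=2^{-n}\quad(n\notin\mathcal N).$$

The sum $\sum_{j\le n}a_j$ is multiplied by $n/(n-1)$ at each $n\in\mathcal N\setminus\{1\}$, and its other increments are summable. Hence $\sum_{j\le n}a_j\asymp n^d$.

For $n\in\mathcal N$, this sum equals $na_n$. So $\int f_n^*=1$ exactly, and $h_n\asymp n^{-\rho/s}$. Since $d>\rho/2$, the norm of the bias at these $n$ is at most

$$Cn^{-d}\Big(1+\sum_{j\le n}j^{d-1-\rho/2}\Big)=O(n^{-\rho/2}).$$

The integrated variance is $O(n^{\rho/s-1})$, which is $O(n^{-\rho})$ because $\rho\le s/(s+1)$. ∎
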